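# Distributed MIS of Local Conflict Graphs on Scale-Free Networks: Among Exponents β > 2, Only β = 3 Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry breaking in the LOCAL model is studied on inhomogeneous random graphs with $n$ vertices and power-law weights of a fixed exponent $\beta>2$. The task is to find a maximal independent set (MIS) of a conflict graph, given as input, whose edges join vertices at most $r$ hops apart. For every fixed $r\ge5$ and worst-case inputs, we prove that the round complexity is $(2+o(1))\log\log n/|\log(\beta-2)|$ for $2<\beta<3$, is $\Theta(\log n/\log\log n)$ for $\beta=3$, and is $\Theta(\log\log n/\log\log\log n)$ for $\beta>3$. The algorithms are deterministic, work on almost every network, and apply to every problem that has a sequential greedy rule of constant radius. The lower bounds use a recent theorem of Khoury and Schild, and are not claimed for an MIS of the network itself. By a separate argument, first-fit distance-2 coloring of a worst-case set of vertices takes $\Theta(\log n/\log\log n)$ rounds for $\beta=3$ and on Barabási–Albert graphs with $m\ge2$, even if the topology is known in advance.

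## 1. Introduction

### 1.1. Scale-free networks

A network is called scale-free when the proportion of its vertices of degree $d$ decays like $d^{-\beta}$. The standard models are inhomogeneous random graphs [6, 13] and the Barabási–Albert graph [2, 5], whose exponent is $3$. Typical distances have order $\log\log n$ for $2<\beta<3$, order $\log n/\log\log n$ for $\beta=3$, and order $\log n$ for $\beta>3$ [5, 6]. Distances thus increase with $\beta$. We show that the cost of symmetry breaking does not.

### 1.2. Distributed MIS and greedy problems

On general graphs, an MIS can be found in $O(\log n)$ randomized rounds [1, 16]. Khoury and Schild [14] recently proved a lower bound of $\Omega(\log n/\log\log n)$.

When MIS serves as a subroutine, it is often run on a conflict graph derived from the network and the input, for example a graph of interfering transmitters. This task belongs to the problems solvable by a sequential local rule, formalized as the SLOCAL model by Ghaffari, Kuhn and Maus [10]. Another such problem is first-fit coloring, for which Gavoille et al. [8] proved an $\Omega(\log n/\log\log n)$ bound on worst-case graphs.

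Our starting point is the paper of Heydari, Taheri and Kavousi [12]. They proposed MIS algorithms for inhomogeneous random graphs with stated running times $O(\log n/\log\log n)$ and $O(\log^{2/3}n)$, and asked about coloring and minimal dominating sets. For $\beta\ge3$, their arboricity estimate and Ghaffari's algorithm [9] give $O(\sqrt{\log n})$ rounds.

The closest recent work is by Maus, Ruff, Simons and Skretas [17]. On hyperbolic random graphs, they place MIS and maximal matching between $\Omega(\log\log n/\log\log\log n)$ and $\tilde O(\log^{5/3}\log n)$ rounds.

The $O(\log n/\log\log n)$ algorithm of [12] gathers a well-connected part of the network and then treats the rest locally. In its analysis, the term $\log n/\log\log n$ arises only at $\beta=3$, and the bounds on both sides are far smaller. We ask whether this peak is inherent. We keep the two-phase idea but use no result of [12], because its argument for $\beta\le3$ takes the typical distance as a bound on the diameter, which in this model has order $\log n$ [6].

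### 1.3. Contributions

Let $\mathrm{MIS}_r$ be the MIS problem for conflict graphs whose edges span at most $r$ hops. For fixed $r\ge5$, we determine its complexity on inhomogeneous random graphs.

| Exponent | Rounds |
|---|---|
| $2<\beta<3$ | $(2+o(1))\log\log n/\lvert\log(\beta-2)\rvert$ |
| $\beta=3$ | $\Theta(\log n/\log\log n)$ |
| $\beta>3$ | $\Theta(\log\log n/\log\log\log n)$ |

- The upper bounds are deterministic and hold for **every** greedy problem of constant radius. Examples are ordinary MIS, maximal matching, $(\deg+1)$-list coloring and minimal dominating set.
- The lower bounds hold for randomized algorithms, with inputs and identifiers chosen after the network is drawn. So no greedy problem is asymptotically harder than $\mathrm{MIS}_5$ on these networks. Particular problems, such as ordinary MIS, may be easier.
- For first-fit distance-2 coloring of a given vertex set, we prove the bound $\Theta(\log n/\log\log n)$ at $\beta=3$ without using [14]. This also covers Barabási–Albert graphs with $m\ge2$, and algorithms that know the whole network.

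The reason for the peak is as follows. For $\beta>3$, hubs of comparable weight are rarely close, so they can act as local coordinators. For $\beta<3$, hubs interfere with each other, but they also make distances very short. At $\beta=3$, a hub has polylogarithmically many comparable hubs within three hops. This is enough to carry a hard instance and too little to create useful shortcuts.

### 1.4. Structure of the paper

Section 2 contains definitions and cited results. Sections 3 and 4 give the algorithms. Section 5 proves the lower bounds for MIS, and Section 6 treats first-fit coloring. Section 7 concludes.

## 2. Preliminaries

We use the synchronous LOCAL model with unbounded messages. Vertices know $n$ and $\beta$ and have distinct identifiers in $[n^a]$, for a fixed $a\ge1$. After $T$ rounds, an output depends only on the identifiers, inputs, random bits and incident edges of the vertices within distance $T$.

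Logarithms are natural, paths are simple, and $B_F(v,t)$ is the ball of radius $t$ in a graph $F$. An event holds *a.s.* if its probability tends to $1$. Throughout, $n$ is large.

**Definition 2.1 (Scale-free network).** Fix $\beta>2$ and $0<c\le1\le C$. Let $V=[n]$ and $w_v=(n/v)^{1/(\beta-1)}$. The graph $G=G_{sf}(\beta)$ has independent edges whose probabilities satisfy
$$c\min\{1,w_uw_v/n\}\le p_{uv}\le Cw_uw_v/n .$$

This includes the Chung–Lu and Norros–Reittu models with these weights. Put $\nu(x)=\frac1n\sum_{w_v<x}w_v^2$. For $\beta\le3$ and $2\le x\le w_1$, direct summation gives
$$\nu(x)=\begin{cases}\Theta(x^{3-\beta})&\beta<3,\\ \Theta(\log x)&\beta=3,\end{cases}\qquad \sum_{w_v\ge x}w_v=O(nx^{2-\beta}),\qquad \sum_{w_v<x}w_v^3=O(nx^{4-\beta}).\tag{1}$$
The upper bounds also hold for $x>w_1$. For every $\beta>2$ we have $E[\deg v]=\Theta(w_v)$. By Chernoff's bound, there is a constant $K$ such that a.s., for all $v$,
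$$\deg v\le \tfrac K2(w_v+\log n),\qquad w_v\le\tfrac K2(\deg v+\log n).\tag{2}$$

**Definition 2.2 (Greedy problem).** An *$r$-greedy rule* processes the vertices one at a time. It fixes the output of $v$ from the edges, identifiers, inputs and earlier outputs in $B_G(v,r)$. A problem is *$r$-greedy* if some such rule solves it for every processing order.

**Definition 2.3 (Conflict MIS).** The input of $\mathrm{MIS}_r$ is a graph $Q$ on $V$ whose edges join vertices at distance at most $r$ in $G$. Each vertex is told the identifiers of its $Q$-neighbors. The output is an MIS of $Q$.

This problem is $r$-greedy. Ordinary MIS is the case $Q=G$.

**Definition 2.4 (Success).** An algorithm *succeeds on $G$* if, for every input and every assignment of identifiers, its output is valid with probability at least $2/3$.

**Definition 2.5 (Schedule).** A *$q$-schedule* of a graph $F$ partitions $V(F)$ into clusters and gives each cluster one of $q$ colors. Vertices in one cluster are at $F$-distance at most $2r$. Distinct clusters of one color are at $F$-distance greater than $r$.

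Given a $q$-schedule of $G$, an $r$-greedy rule runs in $O(q)$ rounds [10]. The colors take turns, and each cluster gathers its $r$-neighborhood and processes its own vertices. Clusters of one color do not read each other's outputs.

**Theorem 2.6 ([15], in the form of [3]).** Given an acyclic orientation with out-degree at most $d$, a proper $O(d^2)$-coloring can be computed deterministically in $O(\log^*n)$ rounds.

For the next statement, give the edges $xy$ of the infinite $D$-regular tree $\mathbb T_D$ independent uniform matrices $M_{xy}=M_{yx}^{\mathsf T}\in\{0,1\}^{\kappa\times\kappa}$. A *radius-$t$ selector* computes at each vertex a value in $\{0\}\cup[\kappa]$ from the matrices in its radius-$t$ ball. The same function is used everywhere, and it is invariant under rooted isomorphisms. Neighbors $x,y$ *clash* if they output $a,b\ne0$ with $M_{xy}(a,b)=1$.

**Theorem 2.7 (Khoury and Schild [14, Theorem 1.2]).** Let $D$ exceed an absolute constant, let $D\le\log\kappa\le D^2$, and let $t\ge1$. A radius-$t$ selector without clashes outputs a nonzero value at a given vertex with probability at most $5000\,t\log D/D$.

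We also use two standard inequalities. By the BK inequality [4], the probability that increasing events have edge-disjoint witnesses is at most the product of their probabilities. By the Efron–Stein inequality, a function of $G$ that changes by $O(1)$ when one edge changes has variance $O(n)$.

## 3. Solving greedy problems in $O(\frac{\log\log n}{\log\log\log n})$ rounds for $\beta>3$

We first obtain schedules from a peeling process. Peeling all of $G$ would work through the scales of degree one after another. We therefore distribute the scales among several subgraphs and peel these in parallel.

Fix $r\ge1$, and put $s=3r$ and $k=\lceil(\log\log n)^{1/(4s)}\rceil$. In a graph $F$, an edge at $v$ *leads to* a set $X$ if it is the first edge of a path of length at most $s$ from $v$ to another vertex in $X$. The *peeling* of $F$ is defined by $X_0=V(F)$ and
$$X_{t+1}=\{v\in X_t:\text{ more than $k$ edges at $v$ lead to }X_t\}.$$
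The paths may pass through vertices outside $X_t$.

The next lemma combines the peeling method of [3] with the clustering by weak reachability of [11].

**Lemma 3.1.** If $X_t=\emptyset$, an $O(k^{2s})$-schedule of $F$ can be computed in $O(t+\log^*n)$ rounds.

*Proof.* Order the vertices by the last index $j$ with $v\in X_j$, breaking ties by identifiers. The leader of $v$ is the largest vertex of $B_F(v,r)$. Vertices with the same leader form a cluster.

Suppose that $u,v$ are within distance $r$ and have leaders $a<b$, respectively. Concatenate shortest paths from $a$ to $u$ to $v$ to $b$. This walk contains an $a$–$b$ path of length at most $s$ on which $b$ is largest. If $x\ne b$ lies on this path and $x\in X_j\setminus X_{j+1}$, then $b\in X_j$. So the next edge is one of the at most $k$ edges at $x$ that lead to $X_j$.

Hence, given $a$, there are at most $k+\dots+k^s\le2k^s$ possibilities for $b$. Join clusters that are within distance $r$, orient these edges toward the larger leader, and apply Theorem 2.6. ∎

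Fix $\eta\in(0,1/4]$ and a constant $C_0$. Call $Y\subseteq V$ *light* if $\sum_{v\in Y}w_v^{2+3\eta}\le C_0n$. Define
$$z_a=(\sqrt k)^{(1+\eta)^a},\qquad a^*=\min\{a:z_a\ge\log^2n\},\qquad h=\Big\lfloor\frac{\log k}{2\log(1+\eta)}\Big\rfloor .$$
The *level* of $v$ is the largest $a\ge a^*$ with $\deg_Gv\ge z_a$, or $a^*$ if there is none.

Let $G'$ be an induced subgraph of $G$. For $0\le i<h$, let $A_i$ be the set of vertices $v$ for which the largest level in $B_{G'}(v,r)$ is congruent to $i$ modulo $h$. Let $F_i$ be the subgraph of $G'$ induced by the vertices within $G'$-distance $r$ of $A_i$.

For a fixed $i$, list as $a_0<a_1<\cdots$ the integers $a\ge-1$ that satisfy $a\le a^*$ or $a\equiv i\pmod h$. Put $x_j=z_{a_j}$. Then
$$x_0^{1+\eta}=x_1=\sqrt k,\qquad x_j\le x_{j-1}^{\sqrt k}.$$
Let $J$ be the least index with $x_J\ge n^2$ for every $i$. Since $a^*=O(\log\log\log n)$ and $h=\Theta(\log\log\log n)$,
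$$J=O\Big(a^*+\frac{\log\log n}{h}\Big)=O\Big(\frac{\log\log n}{\log\log\log n}\Big).$$

**Lemma 3.2.** Assume (2). If $j\ge1$, $u\in V(F_i)$ and $w_u>Kx_{j-1}^{1+\eta}$, then $B_{G'}(u,2r)$ contains a vertex of weight at least $x_j/K$.

*Proof.* If $a_j\le a^*$, then $x_{j-1}^{1+\eta}=x_j$ and $u$ itself will do. Otherwise $a_{j-1}\ge a^*$, and (2) shows that the level of $u$ exceeds $a_{j-1}$.

Take $v\in A_i$ within distance $r$ of $u$. The largest level in $B_{G'}(v,r)$ exceeds $a_{j-1}$ and is congruent to $i$, so it is at least $a_j$. By (2), a vertex of that level has weight at least $x_j/K$. ∎

We now describe the subgraphs that can delay the peeling. A *$0$-arm* at $u$ is an edge at $u$. For $j\ge1$, a *$j$-arm* at $u$ starts with a path from $u$ to another vertex $y$, of length at most $s'=(2r+1)s+2r$. It has one of two forms:

- (a) $w_y\ge x_j/K$, and the arm is just the path.
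- (b) $w_y\le Kx_{j-1}^{1+\eta}$, and the arm consists of the path and $k$ further $(j-1)$-arms at $y$, all pairwise edge-disjoint.

**Lemma 3.3.** Uniformly over fixed light sets $Y$, the following hold a.s.

1. For every $i$, the graph $G[Y]$ has no $J$-arm.
2. In every subgraph of $G[Y]$, each ball of radius at most $\log\log n$ spans at most one cycle.

*Proof.* (1) Let $\pi_j(u)$ be the probability that $G[Y]$ has a $j$-arm at $u$. We show by induction that
$$\pi_j(u)\le w_ux_j^{-1-2\eta}\qquad(j\ge1).\tag{3}$$
For $w_y\le Kx_{j-1}^{1+\eta}$, let $b_j(y)$ be the probability of $k$ edge-disjoint $(j-1)$-arms at $y$. For $j=1$,
$$b_1(y)\le (CC_0K\sqrt k)^k/k!\le x_1^{-2}.$$
For $j\ge2$, the BK inequality and the induction hypothesis give
$$b_j(y)\le(Kx_{j-1}^{-\eta})^k\le x_{j-1}^{-\eta k/2}\le x_j^{-\eta\sqrt k/2}\le x_j^{-2}.$$
Since $\sum_{v\in Y}w_v^2\le C_0n$, the expected number of $u$–$y$ paths of length at most $s'$ is $O(w_uw_y/n)$. Applying BK to each path and its continuation gives
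$$\pi_j(u)\le O\Big(\frac{w_u}n\Big)\Big(\sum_{y\in Y,\ w_y\ge x_j/K}w_y+x_j^{-2}\sum_{y\in Y}w_y\Big)=O(w_ux_j^{-1-3\eta}).$$
The implied constant does not depend on $j$, and $x_j\ge\sqrt k\to\infty$. This proves (3). Summing over $u$ and $i$ at $j=J$ gives failure probability $O(h/n)$.

(2) Suppose that a ball spans two cycles. Take two edges outside a breadth-first tree, add the tree paths to their ends, and prune leaves. The result has minimum degree at least $2$, and it has $j\le4\log\log n+1$ vertices and $j+1$ edges.

Let $\bar w=\max_{v\in Y}w_v\le(C_0n)^{1/(2+3\eta)}$. For $d\ge2$ we have $\sum_{v\in Y}w_v^d\le C_0n\bar w^{d-2}$. So the expected number of these subgraphs is at most
$$\sum_j j^{2j+2}(C/n)^{j+1}(C_0n)^j\bar w^2=n^{o(1)}\bar w^2/n=o(1).\qquad∎$$

**Lemma 3.4.** Assume (2) and the conclusions of Lemma 3.3. For every induced subgraph $G'$ of $G[Y]$, an $O(hk^{2s})$-schedule of $G'$ can be computed in $O(J+\log^*n)$ rounds.

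*Proof.* Put $g=2r+1$. We show that $X_{gJ+1}=\emptyset$ in the peeling of each $F_i$.

Suppose that $v\in X_{gJ+1}$. Consider the $G'$-ball around $v$ of radius $(J+1)s'+1\le\log\log n$. It spans at most one cycle. Hence all but at most two edges at $v$ are bridges of the ball with a tree on the far side. Choose such an edge that leads to $X_{gJ}$, and root the resulting tree at $v$. All paths considered below stay in this tree.

*Claim.* Let $0\le j\le J$. Suppose that $u$ has depth at most $(J-j)s'$ and that a downward edge $f$ at $u$ leads to $X_{gj}$. Then $u$ has a downward $j$-arm starting with $f$.

For $j=0$, take $f$. For $j\ge1$, follow $f$ to a vertex $u_1\in X_{gj}$. At least $k$ downward edges at $u_1$ lead to $X_{gj-1}$. Continuing downward in this way, we reach a vertex $u_g\in X_{g(j-1)+1}$ at distance between $g$ and $gs$ below $u$.

If $w_{u_g}\le Kx_{j-1}^{1+\eta}$, apply induction to $k$ downward edges at $u_g$ that lead to $X_{g(j-1)}$. The resulting arms lie in different branches, so we obtain form (b).

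Otherwise, Lemma 3.2 gives a vertex $y$ of weight at least $x_j/K$ within distance $2r<g$ of $u_g$. This vertex lies below $f$, at distance at most $s'$ from $u$. We obtain form (a), and the claim follows.

The claim gives a $J$-arm at $v$, a contradiction. So Lemma 3.1 applies to all $F_i$ in parallel. Restrict the clusters of $F_i$ to $A_i$, and use a separate palette for each $i$. Every $G'$-path of length at most $r$ between vertices of $A_i$ lies in $F_i$. The result is therefore a schedule of $G'$. ∎

**Theorem 3.5.** Let $\beta>3$ and $r\ge1$ be fixed. Every $r$-greedy problem has a deterministic $O(\log\log n/\log\log\log n)$-round algorithm that a.s. succeeds on $G_{sf}(\beta)$.

*Proof.* Take $\eta=\min\{1,\beta-3\}/4$. Then $2+3\eta<\beta-1$, so $V$ is light for a suitable $C_0$. Apply Lemma 3.4 with $G'=G$. The schedule has $O(\sqrt{\log\log n}\,\log\log\log n)$ colors, so executing the rule also fits within the bound. ∎

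> **Algorithm 1. Scheduling an induced subgraph $G'$**
> 1. Compute the levels, the sets $A_i$ and the graphs $F_i$.
> 2. Peel every $F_i$ for $(2r+1)J+1$ steps, in parallel.
> 3. Form and color the clusters of $F_i$ as in Lemma 3.1, with a separate palette for each $i$.
> 4. Restrict the clusters of $F_i$ to $A_i$.

## 4. Solving greedy problems for $2<\beta\le3$

Now $V$ is no longer light. We show that removing one ball leaves a light set. Put
$$R=\begin{cases}\lceil\log\log n/|\log(\beta-2)|+\log\log\log n\rceil&\beta<3,\\ \lceil2\log n/\log\log n\rceil&\beta=3.\end{cases}$$

**Lemma 4.1.** A.s. the set $Y=V\setminus B_G(1,R)$ satisfies $\sum_{v\in Y}w_v^3=O(n)$ and has no vertex of weight above $\log^2n$.

*Proof.* Explore $G$ breadth-first from vertex $1$. Let $S_t$ be the sphere of radius $t$, and let $n\mu_t$ be its total weight. Then $\mu_0=w_1/n\ge n^{-1/2}$.

Fix a small $\delta>0$. Suppose that $\mu$ has at least doubled in every step so far and that $\mu_t\le\delta$. Put $M=1/\mu_t\le w_1$. The explored vertices have total weight at most $2n\mu_t$, so they contribute at most $2$ to $\nu(M)$.

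Each unexplored $v$ with $w_v<M$ joins $S_{t+1}$ independently, with probability at least $1-e^{-c\mu_tw_v}\ge c\mu_tw_v/2$. Let $Z$ be the sum of $w_v/M$ over those that join. For small $\delta$,
$$E[Z]\ge\tfrac c4\,n\mu_t^2\,\nu(M)=\Omega(\log n).$$
Indeed, if $\mu_t\le n^{-1/4}$ then $\nu(M)=\Omega(\log n)$, and otherwise $n\mu_t^2\ge\sqrt n$. By Chernoff's bound, with probability $1-n^{-\Omega(1)}$,
$$\mu_{t+1}\ge\tfrac c8\,\mu_t\,\nu(1/\mu_t)\ge2\mu_t.\tag{4}$$
There are $O(\log n)$ such steps, so a.s. (4) holds until $\mu_t>\delta$.

For $\beta<3$, relations (1) and (4) give
$$\log(1/\mu_{t+1})\le(\beta-2)\log(1/\mu_t)+O(1).$$
So $\mu_t$ exceeds $\delta$ within $\log\log n/|\log(\beta-2)|+O(1)$ steps. For $\beta=3$, the growth factor is $\Omega(\sqrt{\log n})$ while $\mu_t\le e^{-\sqrt{\log n}}$, and $O(\sqrt{\log n})$ doublings then suffice. In both cases $\mu_t>\delta$ for some $t<R$.

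At the first such time, use $\min\{1,w_uw_v/n\}\ge w_u\min\{1/w_1,w_v/n\}$. Each unexplored $v$ then misses $S_{t+1}$ independently, with probability at most
$$\exp(-c\delta\min\{n/w_1,\,w_v\}).$$
A union bound excludes weights above $\log^2n$. The sum of $w_v^3$ over the remaining vertices has mean and variance $O(n)$, so Chebyshev's inequality finishes the proof. ∎

**Theorem 4.2.** Let $2<\beta\le3$ and $r\ge1$ be fixed. Every $r$-greedy problem has a deterministic algorithm that a.s. succeeds on $G_{sf}(\beta)$. It takes $(2+o(1))\log\log n/|\log(\beta-2)|$ rounds if $\beta<3$, and $O(\log n/\log\log n)$ rounds if $\beta=3$.

*Proof.* Call a vertex a *candidate* if its degree is at least $w_1/\log n$. By (2), vertex $1$ is a candidate, and every candidate has weight at least $w_1/(K\log n)$.

For $\beta=3$, Lemma 4.1 shows that the candidates are pairwise within distance $R_0=2R$. For $\beta<3$, they all have weight at least $\sqrt n$. There are $n^{\Omega(1)}$ vertices of such weight, and each pair of them is adjacent with probability at least $c$. So a.s. the candidates are pairwise within distance $R_0=2$.

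In $O(R_0)$ rounds, elect the candidate $z$ with the largest identifier. It gathers the ball of radius $R+R_0+2r$, applies the rule to all vertices of $B_G(z,R+R_0+r)$, and sends back the outputs. This phase takes $2R+O(R_0)$ rounds in total.

Let $G'=G-B_G(z,R+R_0)$. This is an induced subgraph of $G[Y]$, with $Y$ as in Lemma 4.1. The event that $Y$ equals a given set does not depend on the edges inside that set. So Lemma 3.3 applies conditionally on $Y$, with $\eta=1/4$, and Lemma 3.4 schedules $G'$.

Every $G$-path of length at most $r$ between unprocessed vertices lies in $G'$. We can therefore process them according to this schedule, in $O(\log\log n/\log\log\log n)=o(R)$ further rounds. ∎

> **Algorithm 2. Running a greedy rule for $2<\beta\le3$**
> 1. Elect $z$ among the vertices of degree at least $w_1/\log n$.
> 2. *Phase I.* Let $z$ process $B_G(z,R+R_0+r)$.
> 3. *Phase II.* Run Algorithm 1 on $G-B_G(z,R+R_0)$, and process the remaining vertices color by color.

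## 5. Matching lower bounds for MIS

The hard instances of [14] replace the vertices of a locally tree-like graph by large cliques. In our setting, the neighbors of a hub can form such a clique in the conflict graph. The difficulty is that the rest of the network might help the algorithm. We overcome it by showing that a tree of hubs can be added to $G$, independently of $G$, with almost no change in distribution.

Let $D\to\infty$ and $\kappa=2\lceil e^D/2\rceil$. A *labeled selector* also sees i.i.d. labels on the vertices and i.i.d. labels on the oriented edges of $\mathbb T_D$, independent of each other and of the matrices. It may have clashes. It *wins* if the root $o$ outputs a nonzero value and clashes with no neighbor.

The first lemma adapts the extraction of identifiers in [14].

**Lemma 5.1.** A labeled selector of radius $t\le D$ wins with probability at most $5000(t+2)\log D/D+o(1)$.

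*Proof.* Let $\sigma_{xy}$ be the block of $M_{xy}$ in the first $\kappa/2$ rows and the last $\kappa/2$ columns. These blocks are independent and uniform over the oriented edges. The sums $\sigma_x=\bigoplus_y\sigma_{xy}$ are therefore independent and uniform over the vertices.

Draw two independent random tables that map blocks to vertex labels and to edge labels. Use them to label $x$ by the entry at $\sigma_x$ and $xy$ by the entry at $\sigma_{xy}$. Run the selector, and replace every clashing output by $0$. For fixed tables, this is a selector of radius $t+2$ without clashes, so Theorem 2.7 applies.

Except with probability $D^{O(D)}2^{-\kappa^2/4}=o(1)$, no table entry is read twice in the relevant ball. In that case the labels have their intended law, given the matrices. Averaging over the tables proves the lemma. ∎

Given $T$, put $t=T+3$. Take the ball of radius $t+1$ around $o$ in $\mathbb T_D$, and replace each edge $xy$ by a path $x,(xy),(yx),y$, called a *link*. Denote the resulting tree by $S$, so that $|S|\le D^{T+5}$. Its original vertices are *main* and the others are *inner*.

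For $\beta\le3$ and a parameter $W\to\infty$, define a random map $\phi:V(S)\to V$ with independent values, independently of $G$:

- A main vertex goes to a uniform vertex with weight in $[W,2W)$.
- An inner vertex goes to $u$, where $w_u<W$, with probability $w_u^2/(n\nu(W))$.

Let $G^+$ be $G$ together with the images of the edges of $S$. Put $\theta=W^{3-\beta}/\nu(W)^2$.

**Lemma 5.2.** There is a constant $\theta_0>0$ with the following property. If $D^2\theta\le\theta_0$ and $|S|^2W^2=o(n)$, then $\phi$ is a.s. injective, and the total variation distance between $G^+$ and $G$ is $o(1)$.

*Proof.* There are $\Theta(nW^{1-\beta})$ weights in $[W,2W)$. So every point probability of $\phi(x)$ is $O(W^2/n)$, which gives injectivity. Define
$$L(G)=E_\phi\Big[\mathbf 1\{\phi\text{ injective}\}\prod_{e\in\phi(E(S))}\frac{\mathbf 1\{e\in G\}}{p_e}\Big].$$
This is the density of the law of $G^+$, restricted to injective $\phi$, with respect to the law of $G$. We have $E[L]=1-o(1)$, so it suffices to prove $E[L^2]\le1+o(1)$.

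Take two independent maps $\phi,\phi'$. When both are injective, they contribute $\prod 1/p_e$ to $E[L^2]$, where the product is over their common edges. These edges determine a forest $F\subseteq S$ without isolated vertices. They also determine an embedding $\psi:F\to S$ that preserves the two vertex types and satisfies $\phi=\phi'\circ\psi$ on $F$. Hence
$$E[L^2]\le\sum_{(F,\psi)}(n/c)^{|E(F)|}\prod_{x\in V(F)}f_x,\qquad f_x=\sum_u\Pr[\phi(x)=u]^2\,w_u^{-\deg_Fx}.$$
The terms factor over components. So $E[L^2]\le e^\Sigma$, where $\Sigma$ is the same sum restricted to trees $F$ with at least one edge.

By (1),
$$f_x\le O(1)\,\frac{W^{2-\deg_Fx}}n\times\begin{cases}1&x\text{ main},\\ 1/\nu(W)&x\text{ inner},\ \deg_Fx=2,\\ \theta&x\text{ inner},\ \deg_Fx=1.\end{cases}$$
Suppose that the tree $F$ has edges in exactly $j$ links. Then it has at most $4j$ vertices. Each of these links contains either an inner leaf of $F$ or two inner vertices of degree $2$. In either case it contributes a factor at most $\theta$. Since $\sum_x(2-\deg_Fx)=2$, the term of $(F,\psi)$ is at most $(W^2/n)\,O(\theta)^j$.

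To count the pairs $(F,\psi)$, choose a rooted ordered shape in $O(1)^j$ ways, and the two positions of its root in at most $|S|^2$ ways. Every other vertex has at most $D^2$ pairs of positions if its parent is main, and at most $4$ otherwise. At most one vertex in each link has its parent at a main end of that link. Therefore
$$\Sigma\le\frac{|S|^2W^2}n\sum_{j\ge1}O(D^2\theta)^j=o(1)$$
when $\theta_0$ is small. ∎

We must also rule out shortcuts between the planted vertices. For $\beta<3$ we use the truncated first-moment method; compare [7].

**Lemma 5.3.** Let $a\ne b$ have weights at most $2W$.

1. If $\beta=3$, then $\Pr[\operatorname{dist}_G(a,b)\le T+4]\le(W^2/n)\,O(\log n)^{T+4}$.
2. Let $\beta<3$ and $2W\le e^{(\log\log n)^3}$. If $T\le(2-\varepsilon)\log\log n/|\log(\beta-2)|$ for a fixed $\varepsilon>0$, then this probability is at most $\exp(-(\log n)^{\Omega(1)})$.

*Proof.* Part 1 follows by counting paths, since $\sum_vw_v^2=O(n\log n)$.

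For part 2, put $l=\lceil T/2\rceil+2$. Choose constants $0<\alpha<\beta-2$ and $\delta>0$ with $\alpha^{-l}\le(\log n)^{1-2\delta}$, and let $y_i=\exp(\alpha^{-i}\log^\delta n)$.

Consider paths $v_0,\dots,v_i$ starting at $a$ or $b$, with $1\le i\le l$, such that $w_{v_j}<y_j$ for $j<i$ and $w_{v_i}\ge y_i$. By (1) and $3-\beta<1-\alpha$, their expected number for each $i$ is at most
$$O(1)^i\,y_0\,y_i^{2-\beta}\prod_{j=1}^{i-1}y_j^{3-\beta}\le O(1)^i\,y_0^{\alpha^{1-i}-(\beta-2)\alpha^{-i}}\le O(1)^l\,y_0^{-(\beta-2-\alpha)}.$$
If no such path exists, every $a$–$b$ path of length at most $2l$ has all its weights below $y_l\le\exp(\log^{1-\delta}n)$. The expected number of $a$–$b$ paths of that kind is at most $2l(Cy_l^2)^{2l}/n=n^{-1+o(1)}$. ∎

**Theorem 5.4.** Fix $\beta>2$ and $r\ge5$. Suppose that a randomized $T$-round algorithm for $\mathrm{MIS}_r$, chosen before the network is drawn, succeeds on $G_{sf}(\beta)$ with probability at least $1/2$ over the network. Then
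$$T\ge\begin{cases}(2-o(1))\log\log n/|\log(\beta-2)|&2<\beta<3,\\ \Omega(\log n/\log\log n)&\beta=3,\\ \Omega(\log\log n/\log\log\log n)&\beta>3.\end{cases}$$

*Proof.* It suffices to exclude the following values of $T$, where $\varepsilon>0$ is arbitrarily small and $\delta\le1/20$ is a small constant.

- For $\beta<3$, take $D=\lceil(\log\log n)^2\rceil$, $W=e^{2D}$ and $T=\lfloor(2-\varepsilon)\log\log n/|\log(\beta-2)|\rfloor$.
- For $\beta=3$, take $D=\lfloor\delta\log n\rfloor$, $W=n^{1/10}$ and $T=\lfloor10^{-5}D/\log D\rfloor$.
- For $\beta>3$, take $D=\lfloor\frac14\log\log n\rfloor$ and $T=\lfloor10^{-5}D/\log D\rfloor$.

In each case, Lemma 5.1 bounds the winning probability at radius $t=T+3$ by $1/20+o(1)$. We construct a selector that wins with probability at least $1/3-o(1)$.

Each main vertex $x$ will have an ordered set $C_x$ of $\kappa$ network neighbors. The conflict graph $Q$ makes every $C_x$ a clique. For each link from $x$ to $y$, it joins $C_x$ to $C_y$ according to $M_{xy}$. All these edges span at most five hops.

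As observed in [14], a.s. every MIS of $Q$ meets $C_o$. Indeed, there are $(\kappa+1)^D$ ways to choose at most one vertex from each neighboring clique. Each choice dominates $C_o$ with probability at most $\exp(-\kappa2^{-D})$.

*Case $\beta\le3$.* Use the vertex numbers as identifiers. Let $C_x$ consist of the $\kappa$ lowest-numbered $G$-neighbors of $\phi(x)$. The parameters satisfy the hypotheses of Lemma 5.2. For $\beta=3$, both $|S|$ and $O(\log n)^{T+4}$ are at most $n^{0.01}$. For $\beta<3$, we have $|S|\le e^{(\log\log n)^2}$. By (2) and Lemmas 5.2 and 5.3, the following hold together with probability at least $1/2-o(1)$:

1. All the sets $C_x$ exist.
2. The images of distinct vertices of $S$ are at $G$-distance greater than $T+4$.
3. The algorithm succeeds on $G^+$.

Fix $G$ and the random bits of all its vertices. Regard the values of $\phi$ as labels of the vertices and oriented edges of $\mathbb T_D$. The selector at $x$ adds to $G$ the links of its own radius-$t$ ball, builds the corresponding conflict graph, and runs the algorithm. It returns the position of the unique chosen vertex of $C_x$. If there is no unique such vertex, or the construction is undefined, it returns $0$. This definition is invariant under rooted isomorphisms.

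Under event 2, any $G^+$-path of length at most $T+4$ between planted vertices uses only planted edges. So if $x$ is $o$ or a neighbor of $o$, the instance built at $x$ agrees with $(G^+,Q)$ within distance $T+1$ of $C_x$. These selectors therefore all report one execution on $(G^+,Q)$.

Under events 1–3, this execution gives an MIS with probability at least $2/3$ over the random bits. If that MIS meets $C_o$, the selector wins. By averaging, some choice of $G$ and the bits gives winning probability at least $1/3-o(1)$.

*Case $\beta>3$.* Here we use a small tree occurring in the network, as is done in [17]. Attach $\kappa$ leaves, forming $C_x$, to each main vertex $x$ of $S$. The resulting tree has $b\le(\kappa+1)D^{T+5}\le\sqrt{\log n}$ vertices.

Let $X$ count the components of $G$ isomorphic to this tree. Using only the lighter half of the vertices,
$$E[X]\ge\binom{\lfloor n/2\rfloor}{b}(c/n)^{b-1}e^{-O(b)}=n^{1-o(1)}.$$
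One edge changes $X$ by at most $2$, so its variance is $O(n)$ and $X>0$ a.s. Hence the algorithm succeeds on some graph that has such a component.

Let the labels supply independent random bits and independent uniform identifiers in $[n]$ for the main vertices, their leaves and the inner vertices. The selector runs the algorithm on its own part of the tree and returns a value as before.

The $b$ identifiers are a.s. distinct, and they then extend to a valid assignment on the whole graph. So the selector wins with probability at least $2/3-o(1)$. ∎

Theorems 3.5, 4.2 and 5.4 together give the table in Section 1.3.

## 6. First-fit coloring for $\beta=3$ and on Barabási–Albert graphs

In *first-fit distance-2 coloring*, each vertex is told whether it is active. Each active vertex must output the least positive integer not output by another active vertex within distance $2$. This problem is $2$-greedy, so Sections 3 and 4 solve it in $O(\log\log n)$ rounds for every $\beta>2$ other than $3$.

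**Lemma 6.1.** Let $\ell=\lfloor T/2\rfloor+1$. Suppose that a nonempty set $A\subseteq V(G)$ has the following properties.

- (A1) $A$ is independent, and no vertex has three neighbors in $A$.
- (A2) Every path $v_0v_1\dots v_{2\ell}$ with $v_0,v_2,\dots,v_{2\ell}\in A$ has its ends at distance greater than $T$.
- (A3) Every subset of $A$ of size at least $|A|/(3\ell)$ contains two vertices with a common neighbor.

Then no $T$-round algorithm for first-fit distance-2 coloring succeeds on $G$, even if it knows $G$ and all identifiers.

*Proof.* Fix $v\in A$, and let the active set be $A\cap B_G(v,T)$. Suppose that a valid output gives $v$ a color above $\ell$. Then there are $\ell+1$ active vertices with decreasing colors, starting at $v$, each within distance $2$ of the previous one. By (A1), consecutive ones have common neighbors, which are distinct and lie outside $A$. This gives a path that contradicts (A2).

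So a successful algorithm gives $v$ a color at most $\ell$ with probability at least $2/3$. The same holds when all of $A$ is active, because the view of $v$ is unchanged.

On input $A$, for each $v$, the output is therefore valid and gives $v$ a color at most $\ell$ with probability at least $1/3$. Thus some valid output has a color class of size at least $|A|/(3\ell)$. This contradicts (A3). ∎

We use the Barabási–Albert graph as defined by Bollobás and Riordan [5], ignoring loops and multiplicities. They proved that for fixed $m\ge2$ it is a.s. connected, with diameter $(1+o(1))\log n/\log\log n$.

After rescaling, their construction is as follows. Let $\Gamma_0=0$, and let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $1$. Edge $e\in[mn]$ starts at vertex $\lceil e/m\rceil$ and independently picks a uniform point of $[0,\sqrt{\Gamma_e}]$. It ends at $i$ if this point lies in $(\sqrt{\Gamma_{m(i-1)}},\sqrt{\Gamma_{mi}}]$.

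**Theorem 6.2.** Let $G$ be $G_{sf}(3)$ or the Barabási–Albert graph with fixed $m\ge2$. A.s. first-fit distance-2 coloring has complexity $\Theta(\log n/\log\log n)$ on $G$. The lower bound holds for randomized algorithms that know $G$ and all identifiers.

*Proof.* The upper bounds follow from Theorem 4.2 and the diameter bound. For the lower bound, put $n_0=\lfloor n^{4/5}\rfloor$ and $N=\lfloor\rho n_0\rfloor$, where $\rho>0$ is a small constant.

In $G_{sf}(3)$, put $\xi_i=1$. In the Barabási–Albert graph, put $\xi_i=\Gamma_{mi}-\Gamma_{m(i-1)}$. By the law of large numbers and exponential tail bounds, a.s.:

- $\Gamma_e\ge e/\log n$ for all $e$, and $e/2\le\Gamma_e\le2e$ for $e\ge\log n$;
- $\max_{i\le n}\xi_i\le\log^2n$ and $\sum_{i\le2n_0}(1+\xi_i)^3=O(n_0)$;
- at least $N$ indices $i\in(n_0,2n_0]$ have $1\le\xi_i\le2$.

Condition on such a sequence $\Gamma$. In either model, let $A_0$ consist of $N$ indices as in the last item. Edge $e$ ends at an earlier vertex $i$ with probability
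$$\frac{\xi_i}{(\sqrt{\Gamma_{mi}}+\sqrt{\Gamma_{m(i-1)}})\sqrt{\Gamma_e}}.$$
Both models therefore have the following properties, with constants independent of $\rho$.

- (P1) Any set of distinct pairs is present with probability at most $\prod\bar p_{ij}$. Here $\bar p_{ij}\le\log^4n/\sqrt{ij}$ always, and $\bar p_{ij}=O(\xi_i/\sqrt{ij})$ for $\log n\le i<j$.
- (P2) A vertex of $A_0$ has a neighbor in $[1,\rho n_0]$ with probability $O(\sqrt\rho)$.
- (P3) For $I\subseteq A_0$ with $|I|\ge2$, the vertices $x>2n_0$ independently have at least two neighbors in $I$, each with probability $\Omega(|I|^2/(n_0x))$.

*Property (A1).* Let $Z$ be the number of vertices of $A_0$ with a neighbor in $A_0\cup[1,\rho n_0]$, plus the sum of $\max\{0,\deg_{A_0}x-2\}$ over the vertices $x$ outside that union. By (P1) and (P2),
$$E[Z]=O\Big(\sqrt\rho N+\rho N+\rho^{3/2}\sum_{x\le2n_0}(1+\xi_x)^3+\sum_{x>2n_0}\frac{N^3}{(n_0x)^{3/2}}\Big)=O(\sqrt\rho N).$$
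In both models, Efron–Stein gives variance $O(n)=o(N^2)$. So for small $\rho$, a.s. $Z\le N/4$. Deleting at most $Z$ vertices from $A_0$ ensures (A1) and leaves no neighbor in $[1,\rho n_0]$.

*Property (A2).* Let $T\le\frac1{30}\log n/\log\log n$. Call $v\in A_0$ *flawed* if some path $P$ of length $2\ell$ from $v$, on vertices above $\rho n_0$, ends within distance $T$ of $v$. Since $2\ell>T$, two vertices of $P$ are then joined by a path of length at most $T$ that shares no edge or interior vertex with $P$.

We count these pairs of paths by (P1). The ends of $P$ contribute $O(\sqrt{n/n_0})$, the ends of the second path contribute at most $1/(\rho n_0)$, and each interior vertex contributes $\sum_i1/i$. Hence
$$\Pr[v\text{ is flawed}]\le O(T^3)\,\frac{\sqrt{n/n_0}}{\rho n_0}\,(\log n)^{6(2T+2)}\le n^{-0.3+o(1)}.$$
Delete the flawed vertices too. A.s. the remaining set $A$ has $|A|\ge N/2$ and satisfies (A1) and (A2).

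*Property (A3).* Let $j=\lceil C_1N\log\log n/\log n\rceil$. By (P3), a given $j$-subset of $A_0$ has no pair with a common neighbor with probability at most
$$\exp(-\Omega(j^2\log n/n_0))=\exp(-\Omega(\rho C_1\,j\log\log n)).$$
There are at most $\exp(j\log\log n)$ subsets of size $j$. So for a large constant $C_1$, a.s. each of them contains such a pair.

Finally, take $T=\lfloor c_1\log n/\log\log n\rfloor$ with $c_1>0$ small. Then $|A|/(3\ell)\ge j$, so (A3) holds and Lemma 6.1 applies. ∎

**Note.** A known network decomposition of $G^2$ with $q$ colors and weak diameter $d$ would solve this problem in $O(q(d+1))$ rounds. So on these graphs, a.s. every such decomposition has $q(d+1)=\Omega(\log n/\log\log n)$.

## 7. Conclusion and future works

For each fixed $\beta>2$ and $r\ge5$, the complexity of $\mathrm{MIS}_r$ on inhomogeneous scale-free networks was determined, and no greedy problem of constant radius was found to be asymptotically harder. The complexity is at most doubly logarithmic except at $\beta=3$, where it has the order of the typical distance.

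Our lower bounds for MIS leave open the radii $r\le4$. It would also be interesting to find the leading constants for $\beta\ge3$, to describe the transition when $\beta$ tends to $3$ with $n$, and to extend Theorem 5.4 to preferential attachment.
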